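# Sharp limits for truncations of the Halpern-type forward-backward splitting algorithm in $l_p$

Claude

*Autonomous unpublished manuscript*

**Abstract:** The relaxed inertial Halpern-type forward-backward splitting algorithm of Dechboon, Adamu and Kumam approximates a zero of the sum of two accretive operators, but in $l_p$ it can be run only on finitely many coordinates. We determine how much of its strong convergence survives for $1<p<\infty$. Suppose step $n$ keeps $k_n$ coordinates, and the target solution and its image under the forward operator have tails of order $\tau_k$. For step sizes in a compact part of the admissible range, the algorithm converges strongly on all such problems if and only if $\tau_{k_n}^p$ is negligible on average against the anchor weights. In the proximal case we find the exact error at this threshold. We then consider all methods that, at each step, read finitely many coordinates of operator and resolvent values at finitely supported points. If a solution is known to lie in a bounded closed convex set $S$, their optimal worst-case asymptotic error is half the Hausdorff measure of noncompactness of $S$. The lower bound holds for uniquely solvable equations $Bx=b$ with one fully known Lipschitz operator $B$. Without uniqueness, no such method guarantees even weak convergence.

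**Keywords:** accretive operator; splitting method; finite section; lower bound; measure of noncompactness

**Mathematics Subject Classification:** 47H06, 47J25, 65J15

## 1. Introduction

Let $E$ be a real Banach space, $A:E\to E$ and $B:E\to 2^E$. We study the variational inclusion problem:
$$\text{find } z\in E \text{ such that } 0\in (A+B)z. \tag{1.1}$$
Its solution set is denoted by $\Omega$. The forward-backward method (see Passty [11]) iterates the maps $W_\lambda=J_\lambda^B(I-\lambda A)$, where $J^B_\lambda=(I+\lambda B)^{-1}$. Strongly convergent Halpern-type versions were given by Takahashi et al. [16] in Hilbert spaces, and by López et al. [9] and Pholasa et al. [12] in Banach spaces. Dechboon et al. [6] added inertia and relaxation, and stated the following result.

**Theorem 1.1** ([6]). *Let $E$ be uniformly convex and $q$-uniformly smooth, $A$ inverse strongly accretive of order $q$, $B$ $m$-accretive and $\Omega\ne\emptyset$. Under suitable conditions on the parameters, the sequence*
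$$\begin{cases} y_n=x_n+\alpha_n(x_n-x_{n-1}),\\ v_n=\beta_nu+(1-\beta_n)W_{\lambda_n}y_n,\\ x_{n+1}=(1-\theta_n)x_n+\theta_n(\gamma_ny_n+(1-\gamma_n)v_n)\end{cases}\tag{1.2}$$
*converges strongly to a point of $\Omega$.*

**Remark 1.1.** The algorithm is tested in [6] in $l_4$. To be able to evaluate norms, the authors work in the subspace $D_k$ of sequences that vanish after the $k$-th term. This is harmless in their example, because $D_4$ is invariant under their operators. In general no $D_k$ is invariant, and an implementation must discard a tail at every step.

Existing results do not determine the effect of this truncation. Convergence theorems for inexact splitting require errors that are summable or $o(\beta_n)$ [5, 9]. Conditions that couple a discretization to a regularization parameter are classical for ill-posed equations [1, 13], and Seidman [15] showed that least-squares projection can diverge. The closest lower bound that we know is due to Ben-Artzi et al. [3]: no algorithm solves every invertible infinite linear system in one limit from finitely many entries per step. That statement concerns unknown operators, with no accretivity assumption.

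**Question 1.** *How many coordinates must step $n$ of (1.2) keep?*

**Question 2.** *Can an adaptive truncation, or a different algorithm, converge strongly for all problems?*

We answer both questions in $l_p$, $1<p<\infty$.

1. Under Assumption 3.1, we give a necessary and sufficient condition for strong convergence on a class of problems with prescribed tails $\tau_k$ (Theorem 3.1). It involves $\tau_{k_n}^p$, whereas the inexact theory involves the first power of the error. For $A=0$ we find the exact error at the threshold (Theorem 3.2).
2. Among methods that handle only finitely many coordinates per step (Definition 4.1), the optimal asymptotic error for solutions in a bounded closed convex set $S$ is $\chi(S)/2$ (Theorem 4.1). Here $\chi$ is the Hausdorff measure of noncompactness. Thus Question 2 has a negative answer, even when $B$ is known and $A$ is constant.
3. Given a bound on the solution, such methods can converge weakly on all uniquely solvable problems, but not on all solvable ones (Theorem 4.2).

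Section 2 collects the tools. Section 3 treats the truncated algorithm and Section 4 treats arbitrary methods. Section 5 specializes the results to the setting of [6].

## 2. Preliminaries

Throughout, $E=l_p$ with $1<p<\infty$, and $q=\min\{p,2\}$. This space is uniformly convex and $q$-uniformly smooth, with smoothness coefficient $\kappa_q$. Let $e_l$ be the unit vectors, $P_k$ the coordinate projection onto $D_k$, $P_0=0$ and $R_k=I-P_k$. Put $j_p(x)=(|x_l|^{p-2}x_l)_l$ and $j_q(x)=\|x\|^{q-p}j_p(x)$.

- $B$ is *accretive* if $\langle \eta-\eta',j_p(x-x')\rangle\ge0$ for $\eta\in Bx$, $\eta'\in Bx'$. It is *$m$-accretive* if, in addition, $I+\lambda B$ is onto for all $\lambda>0$. A continuous accretive map defined on all of $E$ is $m$-accretive [10].
- $A$ is *$\alpha$-isa of order $q$* if $\langle Ax-Ax',j_q(x-x')\rangle\ge\alpha\|Ax-Ax'\|^q$ for all $x,x'$. Constant maps have this property for every $\alpha$.

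Fix $\alpha>0$. A *problem* is a pair $(A,B)$ with $A$ $\alpha$-isa of order $q$, $B$ $m$-accretive and $\Omega\neq\emptyset$.

**Lemma 2.1** ([9]). *For every problem and $\lambda>0$, the fixed point set of $W_\lambda$ is $\Omega$, and*
$$\|(I-\lambda A)x-(I-\lambda A)y\|^q\le\|x-y\|^q-\lambda(\alpha q-\kappa_q\lambda^{q-1})\|Ax-Ay\|^q.$$
*Moreover, $\|x-W_\lambda x\|\le2\|x-W_\mu x\|$ for $0<\lambda\le\mu$.*

**Lemma 2.2** ([14]). *For every problem and $u\in E$ there is a unique point $z=Qu\in\Omega$ such that $\langle u-z,j_p(c-z)\rangle\le0$ for all $c\in\Omega$.*

**Lemma 2.3.** *Let $x_n\rightharpoonup c$ in $l_p$. Then:*

1. $\|x_n-y\|^p=\|x_n-c\|^p+\|c-y\|^p+o(1)$ *for every $y$;*
2. $j_p(x_n)\rightharpoonup j_p(c)$;
3. *if $V_n$ are nonexpansive, $V_nc\to c'$ and $x_n-V_nx_n\to0$, then $c'=c$.*

*Proof.* These facts are standard. For (1), approximate $c-y$ by finitely supported vectors. Statement (2) follows from boundedness and coordinatewise convergence. In (3) we have $\|x_n-c'\|\le\|x_n-c\|+o(1)$, so (1) gives $c'=c$. ∎

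**Lemma 2.4** ([18]). *Let $0\le s_{n+1}\le(1-b_n)s_n+b_n\xi_n+\varepsilon_n$, where $b_n\in[0,1]$, $\sum b_n=\infty$, $\varepsilon_n\geq0$ and $\sum\varepsilon_n<\infty$. Then $\limsup s_n\le\max\{0,\limsup\xi_n\}$.*

Let $\beta_n\in(0,1)$, $\beta_n\to0$ and $\sum\beta_n=\infty$. Call an integer interval $[n,m]$ a *window* if $\beta_n+\dots+\beta_m\le1$. For a nonnegative sequence $\omega$, define
$$H(\omega)=\limsup_{n\to\infty}\ \max\{\omega_n+\dots+\omega_m:\ [n,m]\text{ is a window}\}.$$
In particular, $H(\omega)=0$ if $\omega_n=o(\beta_n)$ or $\sum\omega_n<\infty$.

**Lemma 2.5.** *If $\delta>0$, $\delta\beta_n\le b_n\le1$ and $0\le s_{n+1}\le(1-b_n)s_n+\omega_n$, then $\limsup s_n\le C_\delta H(\omega)$, where $C_\delta$ depends only on $\delta$.*

*Proof.* Cut $\mathbb N$ into consecutive maximal windows. On every late window $[n,m]$ we have $\sum\beta_j\ge1/2$. Hence $s_{m+1}\le e^{-\delta/2}s_n+\sum_{j=n}^m\omega_j$, and the values in between are at most $s_n+\sum_{j=n}^m\omega_j$. Take $C_\delta=1+(1-e^{-\delta/2})^{-1}$. ∎

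## 3. Truncated relaxed inertial Halpern-type forward-backward splitting algorithm

Conditions (i)–(iii) below are those of [6], except that we keep the step sizes away from the right endpoint of their range.

**Assumption 3.1.**

(i) $\beta_n\in(0,1)$, $\beta_n\to0$ and $\sum\beta_n=\infty$.

(ii) $0<\underline\lambda\le\lambda_n\le\overline\lambda$, where $\kappa_q\overline\lambda^{\,q-1}<\alpha q$.

(iii) $\gamma_n\in(0,1)$ tends to $0$, $\theta_n\in(0,1]$ is nondecreasing, and $\varepsilon_n>0$ is summable.

(iv) The positive integers $k_n$ are nondecreasing and tend to infinity.

**Algorithm 3.1.** *Truncation of (1.2).*

**Step 0.** Choose $u\in E$ and $x_0,x_1\in D_{k_1}$, and set $n=1$.

**Step 1.** Choose any $\alpha_n\ge0$ with $\alpha_n\|x_n-x_{n-1}\|\le\varepsilon_n$.

**Step 2.** With $u_n=P_{k_n}u$ and $T_n=P_{k_n}J^B_{\lambda_n}P_{k_n}(I-\lambda_nA)$, compute
$$\begin{cases} y_n=x_n+\alpha_n(x_n-x_{n-1}),\\ v_n=\beta_nu_n+(1-\beta_n)T_ny_n,\\ x_{n+1}=(1-\theta_n)x_n+\theta_n(\gamma_ny_n+(1-\gamma_n)v_n).\end{cases}$$

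**Step 3.** Increase $n$ by one and return to Step 1.

Each $T_n$ is nonexpansive, and $x_n\in D_{k_n}$. Put $t_n=\theta_n(1-\gamma_n)$, so that $\inf t_n>0$.

**Lemma 3.1.** *Let $\{\bar x_n\}$ be generated from the same data with all $\alpha_n=0$. Then $x_n-\bar x_n\to0$.*

*Proof.* We have $x_{n+1}=(1-t_n)x_n+t_nv_n+\theta_n\gamma_n(y_n-x_n)$ and $\|y_n-x_n\|\le\varepsilon_n$. Therefore
$$\|x_{n+1}-\bar x_{n+1}\|\le(1-t_n\beta_n)\|x_n-\bar x_n\|+\varepsilon_n,$$
and Lemma 2.4 applies. ∎

In the remaining proofs of this section we may thus assume that $\alpha_n=0$, so that $x_{n+1}=(1-t_n)x_n+t_nv_n$. Set
$$c_p=\frac{(p-1)^{p-1}}{p^p}=\max_{s\ge0}\,(s^{p-1}-s^p).$$

**Lemma 3.2.** *Let $z\in\Omega$, $\zeta_n=z-\lambda_nAz$ and $x\in D_{k_n}$. Then*
$$\|T_nx-z\|^p\le\|x-z\|^p+\|R_{k_n}\zeta_n\|^p+\|R_{k_n}z\|^p.\tag{3.1}$$
*If $A=0$, then*
$$\|T_nx-z\|^p\le\|x-z\|^p+pc_p\|R_{k_n}z\|^p.\tag{3.2}$$

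*Proof.* We drop the indices. Let $f=(I-\lambda A)x$ and $g=J^B_\lambda Pf$, and note that $z=J_\lambda^B\zeta$. Apply the identity $\|Pa-b\|^p=\|a-b\|^p-\|R(a-b)\|^p+\|Rb\|^p$ to the pairs $(f,\zeta)$ and $(g,z)$. This gives
$$\begin{aligned}&\|x-z\|^p-\|Tx-z\|^p+\|R\zeta\|^p+\|Rz\|^p\\&\quad=\big(\|x-z\|^p-\|f-\zeta\|^p\big)+\|R(f-\zeta)\|^p+\big(\|Pf-\zeta\|^p-\|g-z\|^p\big)+\|R(g-z)\|^p.\end{aligned}\tag{3.3}$$
All four terms on the right are nonnegative, which proves (3.1).

If $A=0$, accretivity gives $\langle x-g,j_p(g-z)\rangle\ge0$. Put $d=R(g-z)$. Since $Rx=0$,
$$\langle P(x-g),j_p(g-z)\rangle\ge\langle Rg,j_p(d)\rangle\ge\|d\|^p-\|Rz\|\,\|d\|^{p-1}\ge-c_p\|Rz\|^p.$$
By convexity of $\|\cdot\|^p$, it follows that $\|P(x-z)\|^p\ge\|P(g-z)\|^p-pc_p\|Rz\|^p$. Adding $\|Rz\|^p$ to both sides gives (3.2). ∎

The next proof uses a familiar subsequence argument (compare [8]).

**Lemma 3.3.** *Let $z=Qu$. Suppose that $\omega_n\ge0$, $\omega_n\to0$, $H(\omega)<\infty$, and*
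$$\|T_nx-z\|^p\le\|x-z\|^p+\omega_n\quad\text{for all } x\in D_{k_n}.$$
*Define $b_n=t_n(1-(1-\beta_n)^p)$, $s_1=0$ and $s_{n+1}=(1-b_n)s_n+t_n\omega_n$. Then $\{x_n\}$ is bounded and $\limsup\|x_n-z\|^p\le\limsup s_n$.*

*Proof.* Put $a_n=\|x_n-z\|^p$. By convexity,
$$a_{n+1}\le(1-t_n\beta_n)a_n+\beta_n\|u_n-z\|^p+\omega_n,$$
so $\{x_n\}$ is bounded by Lemma 2.5. Let $\Delta_n=a_n+\omega_n-\|T_nx_n-z\|^p\ge0$. The subdifferential inequality gives
$$\|v_n-z\|^p\le(1-\beta_n)^p\|T_nx_n-z\|^p+p\beta_n\langle u_n-z,j_p(v_n-z)\rangle.$$
Hence
$$a_{n+1}-s_{n+1}\le(1-b_n)(a_n-s_n)+t_n\beta_n\xi_n,\qquad \xi_n=p\langle u_n-z,j_p(v_n-z)\rangle-(1-\beta_n)^p\frac{\Delta_n}{\beta_n}.$$
Since $t_n\beta_n\le b_n$, it suffices to prove that $\limsup\xi_n\le0$. Lemma 2.4 then applies to the positive part of $a_n-s_n$.

Suppose that $\xi_n$ exceeds a positive constant along a subsequence, and work along it. Then $\Delta_n\to0$. The left side of (3.3), with $x=x_n$, therefore tends to zero, and so does each term on the right. Write $f_n,g_n$ for the corresponding vectors.

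- The first term, Lemma 2.1 and Assumption 3.1(ii) give $Ax_n\to Az$. Thus $(f_n-\zeta_n)-(x_n-z)\to0$.
- The second and fourth terms give $R_{k_n}f_n\to0$ and $R_{k_n}g_n\to0$.
- By accretivity, $\|g_n-z\|\le\|\frac12(P_{k_n}f_n-\zeta_n)+\frac12(g_n-z)\|$. The third term and uniform convexity then give $(P_{k_n}f_n-\zeta_n)-(g_n-z)\to0$.

Consequently $g_n-x_n\to0$, $v_n-x_n\to0$ and $W_{\lambda_n}x_n-x_n\to0$. By Lemma 2.1, $W_{\underline\lambda}x_n-x_n\to0$. Pass to a further subsequence with $x_n\rightharpoonup c$. Lemma 2.3 shows that $c\in\Omega$ and
$$\limsup\xi_n\le p\langle u-z,j_p(c-z)\rangle\le0,$$
a contradiction. ∎

Fix a positive nonincreasing sequence $\tau_k\to0$. Let $\mathcal P(\tau,u)$ be the class of problems for which $z=Qu$ satisfies
$$\limsup_{k\to\infty}\|R_kz\|/\tau_k\le1,\qquad\|R_kAz\|=O(\tau_k).$$
The next lemma supplies the extremal problems.

**Lemma 3.4.** *Let $\rho>0$, and let $[n_i,m_i]$ be integer intervals with $n_i\to\infty$. After passing to a subsequence of the intervals, there are a problem $(0,B)\in\mathcal P(\tau,0)$, numbers $M_i\to\rho^p$, and disjointly supported functionals $\phi_i$ with the following properties.*

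1. *$J_\lambda^B$ is an affine projection independent of $\lambda$.*
2. *$\|\phi_i\|=M_i^{1-1/p}$ and $\phi_i(Q0)=0$.*
3. *For $u=0$, $\alpha_n\equiv0$ and $n_i\le n\le m_i$, the numbers $\eta_n=\phi_i(x_n)$ satisfy*
$$\eta_{n+1}=\eta_n+t_n\Big[-\beta_n\eta_n+(1-\beta_n)\,\tau_{k_n}^p\,\frac{\rho^p-\eta_n}{M_i}\Big].\tag{3.4}$$

*Proof.* Put $K_i=k_{n_i}$, $L_i=k_{m_i}+1$ and $\delta_i=\tau_{K_i}^p$. Choose the subsequence so that $K_{i+1}>L_i$ and $\delta_{i+1}\le2^{-i}\tau_{L_i}^p$. Let $w_i\ge0$ be the vector supported in $(K_i,L_i]$ with
$$\|R_kw_i\|=\tau_k\qquad(K_i\le k<L_i).$$
Define
$$w=\sum_iw_i,\quad h_i=\rho e_{K_i}+w_i,\quad M_i=\|h_i\|^p=\rho^p+\delta_i,\quad\phi_i=j_p(h_i),\quad\Pi x=\sum_i\frac{\phi_i(x)}{M_i}h_i.$$
The $h_i$ are disjointly supported, so $\Pi$ is a projection of norm one. Let $Bx=\ker\Pi$ for $x\in-w+\operatorname{ran}\Pi$, and $Bx=\emptyset$ otherwise.

Since $j_p(\sum a_ih_i)=\sum|a_i|^{p-2}a_i\phi_i$ vanishes on $\ker\Pi$, the operator $B$ is accretive. It is $m$-accretive, with $J^B_\lambda x=-w+\Pi(x+w)$ and $\Omega=-w+\operatorname{ran}\Pi$. The point
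$$z=J_\lambda^B0=\sum_i\frac{\delta_i\rho e_{K_i}-\rho^pw_i}{M_i}$$
lies in $\Omega\cap\ker\Pi$. Hence $z=Q0$ and $\phi_i(z)=0$.

The $p$-th power of the norm of the $i$-th summand is at most $(1+o(1))\delta_i$. For $K_i\le k<L_i$ we therefore have $\|R_kz\|^p\le\tau_k^p+(1+o(1))\delta_{i+1}$. For $L_i\le k<K_{i+1}$ we have $\|R_kz\|^p\le(1+o(1))\delta_{i+1}$. In both cases $\|R_kz\|^p\le(1+o(1))\tau_k^p$, so the problem belongs to $\mathcal P(\tau,0)$.

Finally, let $n_i\le n\le m_i$ and $k=k_n$. Then $\phi_i(P_kw)=\delta_i-\tau_k^p$ and $\phi_i(P_kh_i)=M_i-\tau_k^p$. Since $x_n\in D_k$,
$$\phi_i(T_nx_n)=-(\delta_i-\tau_k^p)+\frac{\eta_n+\delta_i}{M_i}(M_i-\tau_k^p)=\eta_n+\tau_k^p\,\frac{\rho^p-\eta_n}{M_i}.$$
This gives (3.4). ∎

**Theorem 3.1.** *Let Assumption 3.1 hold, and put $H_\tau=H(\{\tau_{k_n}^p\})$.*

(i) *If $H_\tau=0$, then Algorithm 3.1 converges strongly to $Qu$ for every $u$ and every problem in $\mathcal P(\tau,u)$.*

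(ii) *If $H_\tau>0$, there is a problem in $\mathcal P(\tau,0)$, with $A=0$ and $J_\lambda^B$ an affine projection, on which Algorithm 3.1 with $u=0$ does not converge strongly. This holds for all admissible initial points and inertial parameters.*

*Proof.* (i) By (3.1), Lemma 3.3 applies with $\omega_n=O(\tau_{k_n}^p)$. Then $H(\omega)=0$, and $s_n\to0$ by Lemma 2.5.

(ii) There are $\epsilon>0$ and windows $[n_i,m_i]$, with $n_i\to\infty$, on each of which $\sum\tau_{k_n}^p\ge\epsilon$. Apply Lemma 3.4 with $\rho=1$, and suppose that $x_n\to x^*$. The $\phi_i$ are bounded and disjointly supported, so $\phi_i(x^*)\to0$. Hence $\sup_{n\ge n_i}|\phi_i(x_n)|\to0$ as $i\to\infty$. Summing (3.4) over the $i$-th window gives
$$o(1)=\eta_{m_i+1}-\eta_{n_i}\ge-o(1)+(1-o(1))\,\epsilon\inf_nt_n,$$
which is impossible. ∎

**Theorem 3.2.** *Let Assumption 3.1 hold, and suppose that $\tau_{k_n}^p/\beta_n\to\nu\in(0,\infty)$. For every problem in $\mathcal P(\tau,u)$ with $A=0$,*
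$$\limsup_{n\to\infty}\|x_n-Qu\|\le\frac{(p-1)^{1-1/p}}{p}\,\nu^{1/p}.$$
*For $u=0$, equality holds for some such problem.*

*Proof.* By (3.2), Lemma 3.3 applies with $\omega_n=pc_p\|R_{k_n}Qu\|^p$. Since $b_n\sim pt_n\beta_n$, we have $\limsup t_n\omega_n/b_n\le c_p\nu$. Lemma 2.4 gives $\limsup s_n\le c_p\nu$, which is the stated bound.

For equality, apply Lemma 3.4 with $\rho^p=\nu/(p-1)$ and intervals satisfying $\sum_{n=n_i}^{m_i}\beta_n\to\infty$. The iterates are bounded, so (3.4) becomes
$$\eta_{n+1}-\nu/p=(1-pt_n\beta_n)(\eta_n-\nu/p)+t_n\beta_n\,o(1),$$
uniformly on the $i$-th interval as $i\to\infty$. Therefore $\phi_i(x_{m_i+1})\to\nu/p$, and
$$\|x_{m_i+1}-Q0\|\ge\frac{\phi_i(x_{m_i+1})}{\|\phi_i\|}\longrightarrow\frac{\nu}{p}\,\rho^{1-p}=\frac{(p-1)^{1-1/p}}{p}\,\nu^{1/p}.\qquad∎$$

## 4. Lower bounds for arbitrary finite methods

The problems of Lemma 3.4 defeat Algorithm 3.1, but other methods solve them easily. We now allow every method that works with finite vectors.

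**Definition 4.1.** A *finite method* is a sequence $\{\Gamma_n\}$ of deterministic procedures. Given a problem, $\Gamma_n$ asks finitely many questions, chosen adaptively, and returns a vector $\Gamma_n(A,B)\in l_p$ that depends only on the answers. Each question asks for one coordinate of $Ax$ or of $J^B_\mu x$, where $x$ is finitely supported and $\mu>0$ is arbitrary.

These procedures are general algorithms in the sense of [3], and we measure their error in the asymptotic setting of [17]. Algorithm 3.1 is a finite method, even if $k_n$ and all its parameters are chosen from earlier answers.

For a bounded set $S\subset l_p$, the Hausdorff measure of noncompactness is given by (see [2])
$$\chi(S)=\lim_{m\to\infty}\sup_{x\in S}\|R_mx\|.$$

**Lemma 4.1.** *Let $S$ be nonempty and bounded. There is a finite method with outputs $w_n\in S$ such that, whenever $\Omega\cap S\ne\emptyset$, all weak cluster points of $\{w_n\}$ belong to $\Omega$.*

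*Proof.* Fix $\lambda>0$ with $\kappa_q\lambda^{q-1}<\alpha q$. The maps $V_n=P_nJ^B_\lambda P_n(I-\lambda A)P_n$ are nonexpansive and converge pointwise to $W_\lambda$. Choose finite sets $F_1\subset F_2\subset\dots\subset S$ whose union is dense in $S$. Let $w_n$ minimize $\|w-V_nw\|$ over $F_n$. This requires finitely many questions.

Take $z\in\Omega\cap S$ and $z_n\in F_n$ with $z_n\to z$. Then
$$\|w_n-V_nw_n\|\le2\|z_n-z\|+\|z-V_nz\|\to0,$$
and Lemma 2.3(3) completes the proof. ∎

**Theorem 4.1.** *Let $S\subset l_p$ be nonempty, bounded, closed and convex. Then*
$$\inf_{\Gamma}\ \sup_{(A,B):\ \Omega\cap S\neq\emptyset}\ \limsup_{n\to\infty}\ \operatorname{dist}(\Gamma_n(A,B),\Omega)=\frac{\chi(S)}2,$$
*where the infimum is over all finite methods. Moreover, there is one injective, Lipschitz, $m$-accretive map $B:l_p\to l_p$, depending only on $S$, for which the lower bound already holds on the equations $Bx=b$ with $b\in B(S)$, that is, with $A\equiv-b$.*

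*Proof.* **Step 1: the upper bound.** Fix $m\ge0$, take $w_n$ from Lemma 4.1, and return
$$x_n=P_mw_n+\tfrac12R_mw_n.$$
Every subsequence has a further subsequence along which $w_n\rightharpoonup c\in\Omega$. Along it $P_m(x_n-c)\to0$, and two applications of Lemma 2.3(1) give
$$2^p\|R_m(x_n-c)\|^p=\|R_mw_n-2R_mc\|^p=\|R_m(w_n-c)\|^p+\|R_mc\|^p+o(1)=\|R_mw_n\|^p+o(1).$$
Hence $\limsup\operatorname{dist}(x_n,\Omega)\le\frac12\sup_{x\in S}\|R_mx\|$. Now let $m\to\infty$.

**Step 2: blocks and weights.** If $\chi(S)=0$, take $B=I$. Assume that $\chi=\chi(S)>0$, and choose $v_k\in S$ with $\|R_kv_k\|\to\chi$. Along a subsequence, $v_k\rightharpoonup c\in S$ and $\|v_k-c\|\to\chi'\ge\chi$.

Partition $\mathbb N$ into an infinite set $\mathcal I$ and infinite sets $G_i$, $i\in\mathcal I$. Put $\sigma_i=4^{-i}/8$ for $i\in\mathcal I$, and $\sigma_m=1$ for $m\notin\mathcal I$.

The vectors $v_k-c$ are weakly null. By the gliding hump argument [4], we can select a subsequence $\{g_j\}$ of them and consecutive finite intervals $I_j$ partitioning $\mathbb N$ such that $h_j=g_j\mathbf 1_{I_j}$ satisfies
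$$\|g_j-h_j\|\le2^{-j-2}\sigma_j\|h_j\|,\qquad\tfrac23\chi'\le\|h_j\|\le\tfrac43\chi'.$$
Let $\Lambda$ multiply the coordinates in $I_j$ by $\sigma_j$. For a real sequence $x$, write $N(x)=\|\Lambda x\|\le\|x\|$. The functionals $f_j=j_p(h_j)/\|h_j\|^p$ satisfy
$$f_j(h_l)=\delta_{jl},\qquad|f_j(x)|\le\frac{N(x)}{\sigma_j\|h_j\|}.$$

**Step 3: the operator.** For $y\in l_p$, define
$$Uy=\sum_jf_j(y)(g_j-h_j),\qquad\Psi y=\sum_{i\in\mathcal I}2^i\sup_{m\in G_i}|f_m(y)|\;h_i,$$
where the second sum is taken coordinatewise. The estimates of Step 2 give
$$\|Uy\|\le\tfrac14N(y),\qquad N(\Psi y-\Psi y')\le\sum_{i\in\mathcal I}2^{i+1}\sigma_i\,N(y-y')\le\tfrac14N(y-y').$$
Thus $I+U$ is invertible on $l_p$, and $(I+U)h_j=g_j$. Set
$$Bx=\Lambda^p(y+\Psi y),\qquad y=(I+U)^{-1}(x-c).$$
This vector lies in $l_p$, because $\|\Lambda^pv\|\le N(v)$ for every sequence $v$.

Let $x,x'$ correspond to $y,y'$, and put $d=x-x'$. Then $N(d)\ge\frac34N(y-y')$ and $Bx-Bx'=\Lambda^p(d+\psi)$, where
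$$\psi=-U(y-y')+\Psi y-\Psi y',\qquad N(\psi)\le\tfrac12N(y-y')\le\tfrac23N(d).$$
By Hölder's inequality,
$$\langle Bx-Bx',j_p(d)\rangle=\langle\Lambda(d+\psi),j_p(\Lambda d)\rangle\ge\tfrac13N(d)^p,\qquad\|Bx-Bx'\|\le\tfrac53N(d).$$
Hence $B$ is injective, Lipschitz and accretive, and therefore $m$-accretive.

If $a_j\ge0$ and $\sum a_j\le1$, then $c+\sum a_jg_j\in S$, and
$$B\Big(c+\sum_ja_jg_j\Big)=\sum_{m\notin\mathcal I}a_mh_m+\sum_{i\in\mathcal I}\sigma_i^p\Big(a_i+2^i\sup_{m\in G_i}a_m\Big)h_i.\tag{4.1}$$
Thus a large coefficient at $i$ can be exchanged for a small one at a remote index $m\in G_i$, and the image changes only on $I_m$.

**Step 4: the lower bound.** We use a diagonal argument of the kind found in [3]. Write $\Gamma_n(b)$ for the output on the equation $Bx=b$. It is determined by finitely many coordinates of $b$. Suppose that, for some $\epsilon<\chi/2$,
$$\limsup_n\|\Gamma_n(Bz)-z\|<\epsilon\qquad\text{for all }z\in S.\tag{4.2}$$
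Choose $\vartheta<1$ with $\vartheta\chi>2\epsilon$, and $i_1\in\mathcal I$ with $2^{1-i_1}\le1-\vartheta$. We construct $i_1<m_1<i_2<m_2<\cdots$ and $n_1<n_2<\cdots$. At stage $s$, put
$$z_s=c+\vartheta\sum_{r<s}2^{-i_r}g_{m_r}+\vartheta g_{i_s}\in S.$$
By (4.2), there is $n_s>n_{s-1}$ with $\|\Gamma_{n_s}(Bz_s)-z_s\|<\epsilon$. Choose $m_s\in G_{i_s}$, $m_s>i_s$, so that $I_{m_s}$ lies beyond all coordinates read in this run. Then choose $i_{s+1}\in\mathcal I$ larger than $m_s$.

Finally, let
$$z=c+\vartheta\sum_{r\ge1}2^{-i_r}g_{m_r}\in S.$$
By (4.1), $Bz$ and $Bz_s$ agree on all coordinates before $I_{m_s}$. Hence $\Gamma_{n_s}(Bz)=\Gamma_{n_s}(Bz_s)$. Since $\|z_s-z\|\to\vartheta\chi'$, we obtain
$$\limsup_s\|\Gamma_{n_s}(Bz)-z\|\ge\vartheta\chi-\epsilon>\epsilon.$$
This contradicts (4.2). ∎

**Corollary 4.1.** *Let $S$ be nonempty, bounded, closed and convex. A finite method that converges strongly on all uniquely solvable problems with solution in $S$ exists if and only if $S$ is compact. For the unit ball, the optimal asymptotic error is $1/2$, and it is attained.*

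*Proof.* If $S$ is not compact, then $\chi(S)>0$. If $S$ is compact, use Lemma 4.1. For the unit ball, take $m=0$ in Step 1. ∎

**Theorem 4.2.**

(i) *For every nonempty bounded set $S$, some finite method converges weakly to the solution of every uniquely solvable problem whose solution lies in $S$.*

(ii) *There is a Lipschitz $m$-accretive map $B:l_p\to l_p$ such that no finite method converges weakly to a solution of every equation $Bx=b$ that has a solution in the unit ball.*

*Proof.* Part (i) follows from Lemma 4.1.

For (ii), partition $\{2,3,\dots\}$ into infinite sets $G_1,G_2,\dots$, and let $a_i=\min G_i$. Put
$$d_i(x)=2^{i+1}\Big(x_{a_i}-\sup_{l\in G_i\setminus\{a_i\}}|x_l|\Big),\qquad\psi_i(x)=(-1)^i\max\big\{0,\ (-1)^ix_1-\tfrac12+d_i(x)\big\}.$$
Define the Lipschitz map
$$Bx=R_1x+\sum_i2^{-i-(i+2)p}\,\psi_i(x)\,e_1.$$

Let $\delta=x-x'$ and $D_i=|d_i(x)-d_i(x')|\le2^{i+2}\|R_1\delta\|$. If $|\delta_1|\ge D_i$, then $(\psi_i(x)-\psi_i(x'))\delta_1\ge0$. Otherwise $(\psi_i(x)-\psi_i(x'))\operatorname{sign}\delta_1\ge-D_i$. In both cases
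$$(\psi_i(x)-\psi_i(x'))\,|\delta_1|^{p-2}\delta_1\ge-D_i^p.$$
Thus $\langle Bx-Bx',j_p(\delta)\rangle\ge(1-\sum_i2^{-i})\|R_1\delta\|^p=0$, and $B$ is $m$-accretive.

Suppose that a method as in (ii) exists. We choose indices $2\le i_1<i_2<\cdots$ of alternating parity and $l_r\in G_{i_r}\setminus\{a_{i_r}\}$. At stage $s$, let
$$b^{(s)}=\sum_{r<s}2^{-i_r-1}(e_{a_{i_r}}+e_{l_r})+2^{-i_s-1}e_{a_{i_s}}.$$
A solution of $Bx=b^{(s)}$ has $R_1x=b^{(s)}$. Hence $d_{i_s}(x)=1$ and all other $d_i(x)$ vanish, and the first equation forces $x_1=-(-1)^{i_s}/2$. The resulting point is the only solution, and its norm is at most $1$.

Choose $n_s>n_{s-1}$ so that the first coordinate of $\Gamma_{n_s}(b^{(s)})$ is within $1/4$ of $-(-1)^{i_s}/2$. Then choose $l_s$ and $i_{s+1}$ so that $l_s$ and $a_{i_{s+1}}$ exceed all coordinates read so far.

Let $b=\lim b^{(s)}$. All $d_i(b)$ vanish, so $Bb=b$, and $\|b\|\le1/2$. By construction $\Gamma_{n_s}(b)=\Gamma_{n_s}(b^{(s)})$ for every $s$. The first coordinate of $\Gamma_n(b)$ therefore does not converge, a contradiction. ∎

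**Remark 4.1.** The obstruction disappears if norms of infinite vectors are available. Suppose a method may also ask for $\|Ax\|$ and $\|J^B_\mu x\|$. Since $\|R_kf\|^p=\|f\|^p-\|P_kf\|^p$, it can make the two discarded tails at step $n$ smaller than $\varepsilon_n$. With $u=0$, the argument of Lemma 3.1 then shows that its iterates approach those of the untruncated non-inertial algorithm. These converge strongly, by the proof of Lemma 3.3 with $I$ in place of $P_{k_n}$ and $\omega_n=0$.

**Remark 4.2.** The known operator in Theorem 4.1 must be nonlinear when $\chi(S)>0$. For a known bounded linear $B$, the least-norm solutions of $P_nBx=P_nb$ are bounded in norm by the least-norm solution of $Bx=b$. Their weak cluster points are solutions, so they converge strongly by uniform convexity. This is the dual least-squares method (see [7] for Hilbert spaces).

## 5. Illustration in $l_4$

We take $p=4$, $u=0$ and $\beta_n=1/(1000n+1)$, as in [6], with the other parameters as in Assumption 3.1. The statements below follow from the theorems and involve no numerical experiment.

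The sequence $\tau_{k_n}$ is nonincreasing, and $[\lceil n/2\rceil,n]$ is a window. Hence $H_\tau=0$ if and only if $n\tau_{k_n}^4\to0$. For $\tau_k=k^{-s}$ with $s>0$, this gives Table 1.

**Table 1.** Worst-case behavior of Algorithm 3.1 on $\mathcal P(\tau,0)$.

| Growth of $k_n$ | Conclusion |
|---|---|
| $k_n/n^{1/(4s)}\to\infty$ | strong convergence on every problem |
| $\liminf k_n/n^{1/(4s)}<\infty$ | no strong convergence on some problem |
| $k_n\sim\kappa n^{1/(4s)}$, $\kappa>0$, $A=0$ | worst asymptotic error $\frac14\,27000^{1/4}\kappa^{-s}\approx3.20\,\kappa^{-s}$ |

By comparison, requiring $\tau_{k_n}$ to be summable or $o(\beta_n)$ forces $k_n/n^{1/s}\to\infty$. The sharp threshold is the fourth root of that one.

For the unit ball, the construction of Theorem 4.1 may be run with $c=0$ and $g_j=h_j=e_j$. It gives
$$(Bx)_m=x_m\quad(m\notin\mathcal I),\qquad(Bx)_i=\sigma_i^4\Big(x_i+2^i\sup_{m\in G_i}|x_m|\Big)\quad(i\in\mathcal I).$$
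For $b$ in the range of $B$, the solution of $Bx=b$ is explicit:
$$z_m=b_m,\qquad z_i=\sigma_i^{-4}b_i-2^i\sup_{m\in G_i}|b_m|.$$
Even so, no method that reads finitely many coordinates of $b$ per step can guarantee an asymptotic error below $1/2$ for all solutions with $\|z\|\le1$.

## 6. Conclusions

In $l_p$, the restriction to finitely many coordinates limits how far the strong convergence theorem of [6] can be carried into computation. Under Assumption 3.1, the truncated algorithm converges on a class with prescribed tails exactly when the $p$-th powers of the tails are negligible on average against the anchor weights. For solutions in a noncompact bounded closed convex set $S$, no choice of inertia, relaxation or truncation restores strong convergence, and neither does any other finite method. The optimal asymptotic error is $\chi(S)/2$. Our proofs use the additivity of $\|\cdot\|^p$ over disjoint supports, and we make no claim for other uniformly convex and $q$-uniformly smooth spaces.
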